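\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\title{Safety--Performance Frontiers in Multiproduct Monopoly:\\ A Reversal at Three Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A monopolist sells $d\ge2$ goods to one additive buyer whose values lie in $[0,1]^d$ and may be correlated. She designs a menu of lotteries from independent past valuations, each drawn from a law within distance $\eps$ of the future law. We determine which worst-case regrets a single policy can attain under Kolmogorov and one-Wasserstein heterogeneity, for all radii at once, in the large-sample limit and up to constant factors for fixed $d$. With unrestricted laws, a policy whose worst-case regret without shift is $b$ has Kolmogorov regret at least of order $\min\{1,b+\eps^{1/(d-1)}/b\}$. Uniformly discounting an empirically optimal menu matches this bound. The minimax Kolmogorov regret therefore has order $\eps^{1/(2d-2)}$, against $\sqrt\eps$ for Wasserstein. The conflict between the two guarantees, known for one good, disappears with two goods and reverses with three or more: every policy with the optimal Wasserstein rate then has Kolmogorov regret bounded away from zero. We also obtain matching bounds on H\"older classes with a sufficiently large constant, and for sellers and benchmarks limited to $k\ge3$ options under unrestricted laws. The results persist when the seller observes only purchases at item prices of her choice.
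\end{abstract}

\section{Introduction}

A firm with several products must decide how to bundle them as well as what to charge. Both decisions depend on the joint distribution of valuations, and the available data describe customers who may differ from the next one. With a single product, the seller can protect herself by shading the price, and the cost of that protection is understood. With several products, a small shift can also move customers between offers. We ask how much protection is then possible and what it costs when no shift occurs.

We use the model of \citet{BMM}, in which each past valuation comes from its own law, within a given distance of the future law. For one good, they show that minimax regret has order $\eps$ under Kolmogorov distance and $\sqrt\eps$ under Wasserstein distance. \citet{Feng} shows that one policy cannot have both guarantees. When every interval $I$ has future mass at most $5|I|^\alpha$, with $0<\alpha<1$, the least Wasserstein regret compatible with a Kolmogorov budget $b\ge2\eps$ has order
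\begin{equation}\label{eq:Phi}
\Phi_\alpha(\eps,b)=\max\Bigl\{\sqrt\eps,\ \min\bigl\{\eps^{\alpha/(1+\alpha)},\eps/b\bigr\}\Bigr\}.
\end{equation}
In that analysis, Kolmogorov heterogeneity is the mild benchmark and Wasserstein heterogeneity is the stress model.

Kolmogorov distance keeps its economic meaning with several goods. Up to a factor $2^d$, it is the largest change in the probability of any purchase pattern under separate item prices. Its effect on optimal menus is less well understood. \citet{BCD} give Kolmogorov guarantees for one item, but use total variation and Prokhorov distance for several. \citet{CD} allow Kolmogorov errors in independent marginals and obtain constant-factor approximations. For Wasserstein distance, \citet{HN25} prove that discounting all prices by a fraction $t$ limits the loss to order $t+\eps/t$. The discounting argument goes back to \citet{BBHM}, who attribute it to Nisan; see also \citet{MP}. Combining it with the elementary bound $\rho_W\le C\rho_K^{1/d}$ between the two distances gives Kolmogorov regret $O(\eps^{1/(2d)})$. We know of no better earlier bound for correlated values.

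\subsection{Main results and implications}

Our main theorem identifies the regret guarantees that can be attained together. For $d\ge2$ and $0\le\alpha\le1$, consider future laws that give mass at most $L\theta^{d-1+\alpha}$ to every cube of side $\theta$, where $L$ is a sufficiently large constant. This extends Feng's interval condition. The case $\alpha=1$ is bounded density, and the formulas for $\alpha=0$ also cover unrestricted laws. Define the \emph{effective radii}
\begin{equation}\label{eq:H}
H_W(\eps)=\eps,\qquad H_K(\eps)=\eps^{(1+\alpha)/(d-1+\alpha)}.
\end{equation}
A policy with worst-case regret $t$ in the absence of shift has worst-case regret at least a constant times
\begin{equation}\label{eq:Psi}
\Psi_\alpha(H,t)=t+\min\bigl\{H^{\alpha/(1+\alpha)},\,H/t\bigr\}
\end{equation}
at effective radius $H$. An empirically optimal menu discounted by $t$ matches this bound asymptotically, for both metrics and all radii. Up to constants, the seller's only decision is therefore the size of a uniform discount.

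The Wasserstein part of this statement builds on \citet{HN25} and \citet{Feng}. The Kolmogorov part is the main contribution, and it changes the comparison between the two models. For unrestricted laws, the orders are as follows.
\[
\begin{array}{c|ccc}
&\text{Kolmogorov minimax}&\text{Wasserstein minimax}&\text{one policy attains both}\\ \hline
d=1\ \text{(earlier work)}&\eps&\sqrt\eps&\text{no}\\
d=2&\sqrt\eps&\sqrt\eps&\text{yes}\\
d\ge3&\eps^{1/(2d-2)}&\sqrt\eps&\text{no}
\end{array}
\]
For $d\ge3$, the frontier \eqref{eq:Phi} reappears with the metrics exchanged and with $H_K(\eps)$ in place of $\eps$.

Our second theorem shows how the Kolmogorov loss depends on menu size. If laws are unrestricted and both seller and benchmark may use $k\ge3$ options, the minimax regret has order
\[
\min\bigl\{(\eps k^{d-2})^{1/d},\ \eps^{1/(2d-2)}\bigr\}.
\]
For $d\ge3$, larger menus are thus more fragile, although the reversal already occurs with three options.

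Section~\ref{sec:model} gives the model. Section~\ref{sec:frontier} states the frontier, Section~\ref{sec:size} treats menu size, and Section~\ref{sec:censored} treats censored sales. The appendices contain the remaining proofs.

\section{Model and Performance Criteria}\label{sec:model}

\subsection{Menus and observations}

Fix $d\ge2$ and let $\mathcal P$ be the Borel laws on $[0,1]^d$. A \emph{menu} is a compact set $M\subseteq[0,1]^d\times[0,d]$ containing the null option $(0,0)$. An option $(x,p)$ delivers good $i$ with probability $x_i$ and costs $p$. For $v\in\mathbb R^d$ put
\[
u_M(v)=\max_{(x,p)\in M}(x\cdot v-p),
\]
and let $p_M(v)$ be the largest price among the maximizers. By the taxation principle, every incentive-compatible, individually rational mechanism is dominated in revenue, type by type, by such a menu. Revenue, optimal revenue and regret are
\[
r_\mu(M)=\int p_M\,d\mu,\qquad r_\mu^\star=\sup_Mr_\mu(M),\qquad \ell_\mu(M)=r^\star_\mu-r_\mu(M).
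\]
The seller observes independent vectors $X_i\sim\nu_i$, $1\le i\le n$, and then faces a buyer drawn from $\mu$.

\subsection{Metrics, classes, and the two experiments}

Write $F_\mu(x)=\mu\{v:v\le x\}$, with the coordinatewise order. The two distances are
\[
\rho_K(\mu,\nu)=\sup_x|F_\mu(x)-F_\nu(x)|,\qquad \rho_W(\mu,\nu)=\inf\E\|V-V'\|_1,
\]
where the infimum is over couplings. For $\alpha\in[0,1]$ let
\[
\mathcal H_{\alpha,L}=\bigl\{\mu\in\mathcal P:\ \mu(Q)\le L\theta^{d-1+\alpha}\text{ for every axis-parallel cube $Q$ of side }\theta\le1\bigr\}.
\]
The future law belongs to $\mathcal C=\mathcal H_{\alpha,L}$. When $\alpha=0$ we also allow $\mathcal C=\mathcal P$.

For $D\in\{K,W\}$, an environment is admissible at radius $\eps$ if $\mu\in\mathcal C$ and $\rho_D(\mu,\nu_i)\le\eps$ for every $i$. Following \citet{Feng}, experiment $F$ imposes nothing more, while experiment $A$ also requires $\nu_i\in\mathcal C$.

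\subsection{Policies and worst-case regret}

A policy $\pi=(\pi_n)$ is a sequence of measurable, possibly randomized maps from ordered samples to menus. Let $R^E_{D,n}(\pi;\eps)$ be the supremum of $\E\,\ell_\mu(\pi_n)$ over the admissible environments of experiment $E$, and put
\[
R_D^E(\pi;\eps)=\limsup_{n\to\infty}R^E_{D,n}(\pi;\eps).
\]
At $\eps=0$ these risks depend on neither $D$ nor $E$. We denote them by $R_{0,n}(\pi)$ and $R_0(\pi)$ and call them the \emph{nominal regret}.

The upper bounds use the following policy. Partition $[0,1]^d$ into $G^d$ equal cells, where $G=\lceil n^{1/(d+2)}\rceil$. Let $\widehat\nu_n$ place each cell's empirical frequency at its lower corner, and let $\bar\nu_n=n^{-1}\sum_i\nu_i$. The frequency of a cell $Q$ has variance at most $\bar\nu_n(Q)/n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gamma}
\E\,\rho_W(\widehat\nu_n,\bar\nu_n)\le \gamma_n:=d/G+d\sqrt{G^d/n}\longrightarrow0
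\end{equation}
for every independent array.

Let $\widehat M_n$ be an optimal menu for $\widehat\nu_n$, which a linear program provides. For a menu $M$, let $M^t$ be the menu with all prices multiplied by $1-t$. For $t\in(0,1]$, the policy $\pi^t$ offers $\widehat M_n^t$. The policy $\pi^0$ uses the vanishing discount $\min\{1,\sqrt{\gamma_n}\}$. These policies are measurable because $\widehat\nu_n$ takes finitely many values. They use no knowledge of the metric, the radius or the class.

\section{The H\"older Frontier and Its Reversal}\label{sec:frontier}

\subsection{The attainable regret guarantees}

We use \eqref{eq:H} and \eqref{eq:Psi} with the convention $H/0=\infty$.

\begin{theorem}[Multiproduct safety--performance frontier]\label{thm:main}
For each $d\ge2$ there is $L_0(d)$ with the following property. Let $\alpha\in[0,1]$ and $\mathcal C=\mathcal H_{\alpha,L}$ with $L\ge L_0(d)$, or let $\alpha=0$ and $\mathcal C=\mathcal P$. There are $0<c<C<\infty$, depending only on $d$ and $L$, such that for $E\in\{F,A\}$, $D\in\{K,W\}$ and all $\eps\in(0,1]$:
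\begin{enumerate}
\item[(i)] For every $t\in[0,1]$, we have $R_0(\pi^t)\le2dt$ and
\[
R_D^E(\pi^t;\eps)\le C\,\Psi_\alpha\bigl(H_D(\eps),t\bigr).
\]
\item[(ii)] Every policy $\pi$ satisfies
\[
R_D^E(\pi;\eps)\ge c\,\Psi_\alpha\bigl(H_D(\eps),R_0(\pi)\bigr).
\]
The same inequality holds between $R^E_{D,n}$ and $R_{0,n}$ for every $n$.
\end{enumerate}
\end{theorem}

Given any policy $\pi$, take $t=\min\{1,R_0(\pi)\}$. The theorem shows that $\pi^t$ is within a constant factor of $\pi$ under both metrics and at every radius. This includes policies tuned to a known radius, and the two radii need not be comparable.

The upper bound replaces the discontinuous payment $p_M$ by the difference quotient $(u_{M^t}-u_M)/t$. Revenue loss is then governed by how much the shift changes integrals of convex Lipschitz functions. A Kolmogorov guarantee controls integrals through the mixed derivative of order $d$, and convexity controls two derivatives. With two goods this suffices. Each further good costs one power of the smoothing scale, which produces $H_K$.

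The lower bound must rule out every cheaper form of protection, including discounts aimed at particular types. We construct chains of customers in which each group is nearly indifferent between its own option and the preceding one. Adjacent options have similar prices but noticeably different allocations. A small shift in values sends customers to the cheaper option. Preventing this requires a concession at every link, and the concessions accumulate along the chain. The shift itself is a finite difference of order $d$, so the joint distribution function barely changes. Parallel chains spread the mass enough to satisfy the H\"older condition.

\subsection{The reversed frontier}

For a common radius $\eps$ and a \emph{Wasserstein} budget $b$, define
\[
\widetilde G_E(b)=\inf\bigl\{R_K^E(\pi;\eps):\ R_W^E(\pi;\eps)\le b\bigr\}.
\]

\begin{corollary}[Reversal]\label{cor:reversal}
Under the assumptions of Theorem~\ref{thm:main}, with its constant $C$:
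\begin{enumerate}
\item[(a)] $\inf_\pi R_D^E(\pi;\eps)\asymp\sqrt{H_D(\eps)}$.
\item[(b)] $\widetilde G_E(b)\asymp\Phi_\alpha(H_K(\eps),b)$, uniformly over $b\ge2C\sqrt\eps$.
\item[(c)] As $\eps\downarrow0$, one policy, which may depend on $\eps$, attains both minimax rates if and only if $d=2$ or $\alpha=1$. If $d\ge3$, Wasserstein regret $O(\sqrt\eps)$ forces Kolmogorov regret $\Omega(\eps^{\alpha/(d-1+\alpha)})$. For unrestricted laws this is a positive constant.
\end{enumerate}
\end{corollary}

\begin{proof}
For $H\le1$ we have $H^{\alpha/(1+\alpha)}\ge\sqrt H$. Hence $\Psi_\alpha(H,t)\ge\sqrt H$ for all $t$, while $\Psi_\alpha(H,\sqrt H)\le2\sqrt H$. This gives (a).

For (b), a feasible policy has $R_0(\pi)\le b$, so Theorem~\ref{thm:main}(ii) gives the lower bound. For the upper bound take $t=\min\{b/(2C),\sqrt{H_K}\}$. Since $H_K\ge\eps$, we have $t\ge\sqrt\eps$. Thus $R_W^E(\pi^t;\eps)\le2Ct\le b$, and Theorem~\ref{thm:main}(i) bounds the Kolmogorov regret as claimed.

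For (c), the discount $t=\sqrt\eps$ attains both rates if $d=2$ or $\alpha=1$. If $d\ge3$, put $\delta=\eps^{1/(d-1+\alpha)}\ge\sqrt\eps$. Nominal regret $O(\sqrt\eps)$ forces Kolmogorov regret of order at least $\min\{\delta^\alpha,\delta^{1+\alpha}/\sqrt\eps\}=\delta^\alpha$. For $\alpha<1$, this exceeds the minimax rate $\delta^{(1+\alpha)/2}$ by an unbounded factor.
\end{proof}

\section{The Robustness Cost of Menu Size}\label{sec:size}

The lower bound uses menus whose size can grow as the radius shrinks. We now determine how much of the loss is due to their size. In this section the seller offers menus with at most $k$ non-null options, and regret is measured against the best such menu. Put
\[
\Psi^{(k)}_K(\eps,t)=\min\Bigl\{1,\ t+\frac{\eps^{1/(d-1)}}t,\ t+\frac{\eps k^{d-2}}{t^{d-1}}\Bigr\},\qquad
\Psi^{(k)}_W(\eps,t)=\min\Bigl\{1,\ t+\frac\eps t\Bigr\}.
\]

\begin{theorem}[Frontier with $k$ options]\label{thm:size}
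Let $d\ge2$, $k\ge3$, $\mathcal C=\mathcal P$ and $E\in\{F,A\}$. There are $0<c<C<\infty$, depending only on $d$, with the following properties. For every $t\in(0,1]$, one policy has nominal regret at most $Ct$ and satisfies
\[
R_D^E(\pi;\eps)\le C\,\Psi_D^{(k)}(\eps,t)\qquad\text{for }D\in\{K,W\}\text{ and all }\eps\in(0,1].
\]
Conversely, every policy satisfies $R_D^E(\pi;\eps)\ge c\,\Psi_D^{(k)}(\eps,R_0(\pi))$ for the same $D$ and $\eps$.
\end{theorem}

Menu size does not affect the Wasserstein rate, nor the Kolmogorov rate with two goods. For $d\ge3$, the Kolmogorov minimax regret rises from order $\eps^{1/d}$ at bounded $k$ to order $\eps^{1/(2d-2)}$ at $k\asymp\eps^{-1/(2d-2)}$, and then stays there.

\section{Robustness to Censored Sales Observations}\label{sec:censored}

The upper bounds use the data only through an estimate satisfying \eqref{eq:gamma}. Full valuations are therefore unnecessary if the seller can experiment with prices.

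\begin{proposition}[Item-price experiments suffice]
Suppose the seller chooses a vector of item prices for each historical customer and observes only which goods are bought. The laws $\nu_i$ do not depend on those prices. Then Theorems~\ref{thm:main} and~\ref{thm:size} and Corollary~\ref{cor:reversal} remain valid, with a different estimate $\widehat\nu_n$.
\end{proposition}

\begin{proof}
Full valuations can simulate these observations, so the lower bounds persist. For the upper bounds, draw price vectors independently and uniformly from $\{1/G,\dots,(G-1)/G,2\}^d$. For each such vector $x$, multiply by $G^d$ the fraction of all customers who faced $x$ and bought nothing. This estimates $\bar\nu_n\{v:v_i<x_i\text{ for all }i\}$ without bias and with variance at most $G^d/n$. Inclusion--exclusion then estimates the cell masses with expected $\ell_1$ error at most $2^dG^{3d/2}/\sqrt n$. Passing to a nearest probability vector at most doubles this error. With $G=\lceil n^{1/(3d+2)}\rceil$, the bound \eqref{eq:gamma} holds with a new sequence $\gamma_n\to0$.
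\end{proof}

\section*{Conclusion}

The number of goods determines which kind of distribution shift is more costly. With one good, knowing demand to within $\eps$ at every price limits regret to order $\eps$. With $d\ge2$ goods and unrestricted laws, the same accuracy at every vector of item prices leaves regret of order $\eps^{1/(2d-2)}$. From three goods onward, this exceeds the Wasserstein rate. On the classes studied here, a uniform discount attains every feasible combination of the two guarantees up to constants.

The results concern one additive buyer and allow correlation across goods. They do not identify leading constants or their dependence on $d$, and the sampling terms in the upper bounds are not claimed to be sharp.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

In this appendix, $C$ denotes constants depending only on $d$ and $L$. For two laws define
\[
\Delta(\mu,\nu)=\sup_M\Bigl|\int u_M\,d(\mu-\nu)\Bigr|,\qquad \Xi(\mu,\nu)=\sup_M|r_\mu(M)-r_\nu(M)|.
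\]
Each $u_M$ is convex, and its subgradients lie in $[0,1]^d$. In particular, $\Delta\le\rho_W$.

\subsection{Discounting}

The following is the standard discounting argument, expressed through $\Delta$.

\begin{lemma}\label{lem:discount}
For $t\in(0,1]$, the function $q_{M,t}=(u_{M^t}-u_M)/t$ satisfies
\begin{equation}\label{eq:sandwich}
p_M\le q_{M,t}\le p_{M^t}+dt\quad\text{on }\mathbb R^d.
\end{equation}
If $M$ is optimal for $\nu$, then $\ell_\mu(M^t)\le2dt+4\Delta(\mu,\nu)/t$.
\end{lemma}

\begin{proof}
The option chosen from $M$ gives utility $u_M+tp_M$ after the discount, which proves the first inequality. If the option chosen from $M^t$ has original price $p'$, then $u_M\ge u_{M^t}-tp'$. Hence $q_{M,t}\le p'\le p_{M^t}+dt$.

Integrating gives $r_\mu(M^t)\ge r_\nu(M)-dt-2\Delta/t$ for every $M$. Exchanging the laws and taking a supremum gives $r_\nu^\star\ge r_\mu^\star-dt-2\Delta/t$. Combining the two proves the claim.
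\end{proof}

\subsection{Two consequences of convexity}

For smooth $f$ and $T\subseteq\{1,\dots,d\}$, write $\partial_T=\prod_{i\in T}\partial_i$. The fundamental theorem of calculus in each coordinate gives, on $[0,1]^d$,
\[
f(v)=\sum_T(-1)^{|T|}\int_{[0,1]^T}\mathbf 1\{v_T\le x_T\}\,\partial_Tf(x_T,\mathbf 1)\,dx_T .
\]
This yields the Koksma--Hlawka inequality \citep{Hlawka}:
\begin{equation}\label{eq:KH}
\Bigl|\int f\,d(\mu-\nu)\Bigr|\le\rho_K(\mu,\nu)\,\mathcal V(f),\qquad
\mathcal V(f)=\sum_{T\ne\varnothing}\int_{[0,1]^T}|\partial_Tf(x_T,\mathbf 1)|\,dx_T.
\end{equation}
Fix a smooth even probability density supported in the $\ell_1$ ball of radius $1/2$. Let $\psi_\delta$ be its rescaling by $\delta\in(0,1]$, and put $\varphi_\delta=\psi_\delta*\psi_\delta$.

\begin{lemma}[Mixed derivatives]\label{lem:variation}
Every menu satisfies $\mathcal V(u_M*\varphi_\delta)\le C\delta^{2-d}$.
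\end{lemma}

\begin{proof}
The function $w=u_M*\psi_\delta$ is smooth and convex, with gradient in $[0,1]^d$. Terms with $|T|=1$ are therefore at most one. For $|T|\ge2$, choose distinct $i,j\in T$ and write
\[
\partial_T(u_M*\varphi_\delta)=(\partial_i\partial_jw)*\partial_{T\setminus\{i,j\}}\psi_\delta .
\]
Convexity gives $2|\partial_i\partial_jw|\le\partial_i^2w+\partial_j^2w$. Each term on the right integrates to at most one along any line in its own direction. Hence $|\partial_i\partial_jw|$ integrates to at most one over every translate of the face $[0,1]^T$. Finally, $\|\partial_{T\setminus\{i,j\}}\psi_\delta\|_{L^1}\le C\delta^{2-|T|}\le C\delta^{2-d}$.
\end{proof}

For $z\in\delta\mathbb Z^d\cap[0,1]^d$, put $Q_z=z+[0,\delta)^d$. Given a menu, let $o_z\le1$ be the $\ell_\infty$ diameter of the set of allocations that are optimal at some $v$ with $\|v-z\|_\infty\le2\delta$.

\begin{lemma}[Oscillation of allocations]\label{lem:osc}
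Every menu satisfies $\sum_zo_z\le C\delta^{1-d}$.
\end{lemma}

\begin{proof}
Let $\theta=4d\delta$ and
\[
T_z=\sum_{i=1}^d\bigl[u_M(z+\theta\mathbf e_i)+u_M(z-\theta\mathbf e_i)-2u_M(z)\bigr].
\]
Subtract from $u_M$ a supporting affine function at $z$. The result is convex and nonnegative. It is at most $T_z$ at the points $z\pm\theta\mathbf e_i$, and hence on the $\ell_1$ ball of radius $\theta$ about $z$. On the ball of radius $\theta/2$, each coordinate of any of its subgradients is therefore at most $2T_z/\theta$ in absolute value. Thus $o_z\le4T_z/\theta$.

Along a grid line in direction $i$, the $i$th second differences split into $4d$ telescoping sums, each at most $\theta$. There are at most $C\delta^{1-d}$ grid lines.
\end{proof}

\subsection{Effective radii and statistical implementation}

\begin{lemma}\label{lem:radii}
Let $\mu\in\mathcal C$, $\nu\in\mathcal P$ and $\rho_D(\mu,\nu)\le\eps$, where $0<\eps\le1$. With $H=H_D(\eps)$,
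\[
\Delta(\mu,\nu)\le CH,\qquad\Xi(\mu,\nu)\le CH^{\alpha/(1+\alpha)}.
\]
\end{lemma}

\begin{proof}
Put $\delta=H^{1/(1+\alpha)}$ and fix $M$. Lemma~\ref{lem:osc} and the cube condition give
\begin{equation}\label{eq:oscmass}
\sum_zo_z\,\mu(Q_z)\le C\delta^\alpha.
\end{equation}
For $\alpha=0$ this holds for every law, because $o_z\le1$.

Suppose that $v\in Q_z\cap[0,1]^d$ and $\|v'-v\|_1\le\delta$, and that these types choose $(x,p)$ and $(x',p')$. Their incentive constraints give $(x-x')\cdot v'\le p-p'\le(x-x')\cdot v$. Consequently,
\begin{equation}\label{eq:local}
|p_M(v')-p_M(v)|\le Co_z,\qquad|u_M(v')-u_M(v)-x\cdot(v'-v)|\le\delta o_z .
\end{equation}

For $D=W$, we already have $\Delta\le\eps$. Under an optimal coupling, the valuations differ by more than $\delta$ with probability at most $\eps/\delta=\delta^\alpha$. Together with \eqref{eq:oscmass} and \eqref{eq:local}, this gives $\Xi\le C\delta^\alpha$.

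For $D=K$, we have $\eps=\delta^{d-1+\alpha}$ and $\nu(Q_z)\le\mu(Q_z)+2^d\eps$. Thus \eqref{eq:oscmass} also holds for $\nu$. Since $\varphi_\delta$ is even, \eqref{eq:local} shows that convolution with $\varphi_\delta$ changes the integral of $u_M$ by at most $C\delta^{1+\alpha}$ under either law. It changes the integral of $p_M$ by at most $C\delta^\alpha$. By \eqref{eq:KH} and Lemma~\ref{lem:variation},
\[
\Delta\le C\delta^{1+\alpha}+C\eps\delta^{2-d}\le C\delta^{1+\alpha}.
\]
On $Q_z\cap[0,1]^d$, the full mixed derivative of $p_M*\varphi_\delta$ is at most $C\delta^{-d}o_z$ in absolute value. The lower-order derivatives are at most $C\delta^{1-d}$ everywhere. Lemma~\ref{lem:osc} gives $\mathcal V(p_M*\varphi_\delta)\le C\delta^{1-d}$. Hence $\Xi\le C\delta^\alpha+C\eps\delta^{1-d}\le C\delta^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Both metric balls are convex, so $\rho_D(\mu,\bar\nu_n)\le\eps$. Apply Lemma~\ref{lem:discount} with estimated law $\widehat\nu_n$, once with target $\mu$ and once with target $\bar\nu_n$. In the second case use $\ell_\mu\le\ell_{\bar\nu_n}+2\Xi(\mu,\bar\nu_n)$. For $t>0$ we obtain
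\[
\E\,\ell_\mu(\widehat M_n^t)\le2dt+\min\Bigl\{2\Xi(\mu,\bar\nu_n),\frac{4\Delta(\mu,\bar\nu_n)}t\Bigr\}+\frac{4\gamma_n}t .
\]
Apply Lemma~\ref{lem:radii}, take the supremum over environments, and let $n\to\infty$. Without shift, the minimum is zero. For $\pi^0$, use the first entry of the minimum; the two other terms vanish in the limit.
\end{proof}

\section{The Chain Witness}\label{app:witness}

From now on, unnamed constants depend only on $d$. The construction uses two established ideas: bounding revenue by summing incentive constraints along paths, as in \citet{CDW}, and tailoring a sequence of correlated types to a sequence of lotteries, as in \citet{HN19}.

\begin{lemma}[Common-history certificate]\label{lem:witness}
There is $c_0=c_0(d)\in(0,10^{-4}]$ with the following property. Let $1\le I\le N$ be integers, and let
\begin{equation}\label{eq:conditions}
0<m\le c_0,\qquad0<h\le c_0\,mI/N^2 .
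\end{equation}
There are $\nu,\mu\in\mathcal P$ such that:
\begin{enumerate}
\item[(a)] $\rho_W(\mu,\nu)\le2mh$ and $\rho_K(\mu,\nu)\le Cmh^{d-1}/I$.
\item[(b)] For each $\alpha\in[0,1]$, both laws lie in $\mathcal H_{\alpha,L}$ with $L=C\bigl(1+N^{2\alpha}I^{-1-\alpha}+mI^{-1}h^{-\alpha}\bigr)$.
\item[(c)] Every menu $M$ satisfies
\[
\ell_\mu(M)\ge\frac{2^{-d-2}}{10^{4}}\,\frac mN\Bigl(1-\frac{4800\,I}{Nh}\,\ell_\nu(M)\Bigr).
\]
If $I=1$, this also holds for regret against the best menu with $k$ options, for any $k\ge2N+1$.
\end{enumerate}
\end{lemma}

Here $I$ is the number of chains, $N$ is the number of links in each, $m$ controls the displaced mass, and $h$ controls the displacement.

\subsection{Coordinates and construction}

Let $Z$ be uniform on the simplex $\{z\in\mathbb R_+^{d-1}:\sum_iz_i=1\}$, independently of all other variables. For $d=2$ this means $Z=1$. Valuations have the form
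\[
V=(v_1,BZ),\qquad v_1=\frac1{3-s},\qquad B=\frac y{3-s},
\]
with $s\in[-1,2]$ and $y\in[1/300,1/50]$.

Given $Z$, an option $(x,p)$ matters only through $x_1$, $\beta=Z\cdot(x_2,\dots,x_d)\in[0,1]$ and $p$. The buyer maximizes the affine function $x_1+y\beta+(s-3)p$ over the menu. Call the maximum $U(s,y)$ and the payment $p(s,y)$. Among payment-maximizing ties, select the largest $\beta$. The function $U$ is convex, and the selected pair $(p,\beta)$ is a subgradient. In particular, $p$ is nondecreasing in $s$ and $\beta$ is nondecreasing in $y$.

Let $\lambda$ be the measure with density $1$ on $[-1,1]$ and density $2$ on $(1,2]$. Its total mass is $4$. For every menu and every fixed $y$, convexity gives
\begin{equation}\label{eq:base}
\int p(s,y)\,\lambda(ds)=2U(2,y)-U(1,y)-U(-1,y)\le U(3,y)\le1+y .
\end{equation}

Set
\[
a=\frac1{100N},\qquad\Lambda=a^2I\le\frac{10^{-4}}I,\qquad S=\frac NI,\qquad c_i=\frac{1+i/I}{200}\quad(1\le i\le I).
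\]
We take $c_0$ small enough that \eqref{eq:conditions} implies $dh\le\Lambda/8$ and $6h\le a/4$. Draw $i$ uniformly from $\{1,\dots,I\}$ and, independently, $\tau$ uniformly from $[1/4,1/2]$. Put
\[
y^\pm=c_i\pm\Lambda\tau,\qquad s_j=(j-\tau)a,\qquad j(i,l)=2l+I-i-1\quad(1\le l\le N).
\]

Begin with the measure $\lambda$ on the line $y=y^+$. For each $j=j(i,l)$, remove the mass $2a$ on $[s_{j-1},s_{j+1}]$. These $N$ intervals are consecutive and lie in $[-0.005,0.03]$. Replace each by a \emph{link}, consisting of two groups of mass $a$. The \emph{upper group} is uniform on $[s_{j-1},s_{j-1}+a/4]\times\{y^+\}$. The \emph{lower group} depends on a mode, which is drawn independently of $(i,\tau)$ and is common to all links.

\begin{itemize}
\item With probability $1-m$ the mode is \emph{diffuse}. The lower group is uniform on $[s_j,s_j+a/4]\times\{y^-\}$.
\item With probability $m$ the mode is \emph{concentrated}. Draw independent $\zeta\sim\mathrm{Unif}[0,1]$ and $\kappa\sim\mathrm{Bin}(d-1,1/2)$. Let $e\in\{0,1\}$ have the parity of $\kappa$ under $\mu$, and the opposite parity under $\nu$. The lower group is the single point obtained from $(s_j,y^-)$ by the change
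\begin{equation}\label{eq:shift}
v_1\mapsto(1+2he)\,v_1,\qquad B\mapsto\bigl(1+h(1+\zeta-2\kappa)\bigr)B .
\end{equation}
\end{itemize}
Dividing by $4$ and averaging over all the random choices defines $\nu$ and $\mu$.

Write the displaced point as $(s_j+\omega,y^-+\xi)$. Then $0\le\omega\le6h$, and the ratio $\xi/y^-$ depends only on $(e,\kappa,\zeta)$. Call a concentrated mode \emph{exposed} if $e=\kappa=0$. This event has probability $2^{1-d}m$ under $\mu$ and probability zero under $\nu$. From \eqref{eq:shift},
\begin{equation}\label{eq:xi}
\omega=0\ \text{ and }\ h/300\le\xi\le h\quad\text{if exposed},\qquad-dh\le\xi\le0\quad\text{otherwise}.
\end{equation}
In the diffuse mode put $\xi=0$.

\subsection{Distances and admissibility}

\begin{proof}[Proof of Lemma~\ref{lem:witness}(a)]
Couple all variables except $e$. The valuations differ with probability at most $m$, and then only in $v_1$ and by at most $2h$. This proves the Wasserstein bound.

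For the Kolmogorov bound, inclusion--exclusion on the simplex gives
\[
\Pr(V\le x\mid v_1,B)=\mathbf 1\{v_1\le x_1\}\sum_{T\subseteq\{2,\dots,d\}}(-1)^{|T|}\Bigl(1-\frac{\sum_{i\in T}x_i}B\Bigr)_+^{d-2},
\]
where $w_+^0=\mathbf 1\{w>0\}$. It suffices to treat one term $\mathbf 1\{v_1\le x_1\}f(B)$, with $f(B)=(1-w/B)_+^{d-2}$ and $w\ge0$.

Only concentrated lower groups contribute to $\mu-\nu$. Conditional on the undisplaced point $(v_1,B)$ and on $\zeta$, their contribution is
\[
2^{1-d}\Bigl[\mathbf 1\{v_1\le x_1\}-\mathbf 1\{(1+2h)v_1\le x_1\}\Bigr]
\sum_{\kappa=0}^{d-1}(-1)^\kappa\binom{d-1}\kappa f\bigl((1+h(1+\zeta-2\kappa))B\bigr).
\]
The bracket vanishes unless $|v_1-x_1|\le2h$. The sum is a finite difference of order $d-1$ with step $O(h)$, and $B$ is bounded away from zero. If $|B-w|>2dh$, then $f$ is smooth with bounded derivatives on the relevant interval, so the sum is $O(h^{d-1})$. Otherwise each summand is $O(h^{d-2})$.

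For each chain, the undisplaced points have density at most $m/I$ in $s$. Hence the event $|v_1-x_1|\le2h$ has mass $O(mh/I)$ per chain and $O(mh)$ in total. If also $|B-w|\le2dh$, then $y=B/v_1$ lies in a fixed interval of length $O(h)$. Since $h\le1/I$, only $O(1)$ chains meet that interval. The total contribution is
\[
O(mh\cdot h^{d-1})+O\bigl((mh/I)\,h^{d-2}\bigr)=O(mh^{d-1}/I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}(b)]
A square of side $\theta\le1$ in the $(s,y)$ plane meets $O(1+\theta I)$ chains, each of probability $1/I$. Fix a chain. Outside the concentrated lower groups, $s$ has bounded density on each of the lines $y^\pm$, and $y^\pm$ is uniform on an interval of length $\Lambda/4$. In the concentrated lower groups, given $(e,\kappa)$, the variable $\tau$ gives $s$ a bounded density. Given $s$, the variable $\zeta$ makes $y$ uniform on an interval of length at least $h/400$. The square therefore has mass at most
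\[
C\theta\Bigl(\theta+\frac{\min\{1,\theta/\Lambda\}}I+\frac{m\min\{1,\theta/h\}}I\Bigr)
\le C\theta^{1+\alpha}\Bigl(1+\frac1{I\Lambda^\alpha}+\frac m{Ih^\alpha}\Bigr).
\]
A cube of side $\theta$ in valuation space confines $(s,y)$ to $O(1)$ such squares. Given $(s,y)$, its probability over $Z$ is $O(\theta^{d-2})$. Substituting $\Lambda=10^{-4}I/N^2$ completes the proof.
\end{proof}

\subsection{A revenue bound for every menu}

Fix a menu and condition on $Z$, $\tau$ and the mode. Consider the link $(i,l)$, with $j=j(i,l)$ and $y'=y^-+\xi$. Define its \emph{gain} $\Gamma_{il}$ as the total payment of its two groups minus the payment $U(s_{j+1},y^+)-U(s_{j-1},y^+)$ of the mass they replaced. With $Y=\E(1+y^+)$, inequality \eqref{eq:base} gives, under either law,
\begin{equation}\label{eq:decomp}
4\,r(M)\le Y+\E\sum_l\Gamma_{il}.
\end{equation}

Let $A^+$ be the affine function of the option chosen at $(s_{j-1}+a/4,y^+)$, and let $\beta^+$ be its slope in $y$. Define $A^-$ and $\beta^-$ in the same way at $(s_j+a/4,y')$. Since $p$ is nondecreasing in $s$, the upper group pays at most
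\[
\int_{s_{j-1}}^{s_{j-1}+a/4}p(s,y^+)\,ds+\frac{3a}4\,p(s_{j-1}+a/4,y^+)=A^+(s_j,y^+)-U(s_{j-1},y^+).
\]
Likewise, a diffuse lower group pays at most $A^-(s_{j+1},y')-U(s_j,y')$. In a concentrated mode, this last expression is at least $\omega\,p(s_j,y')+(a-\omega)\,p(s_j+\omega,y')$. The same bound therefore holds for a concentrated lower group after adding
\[
\eta_{il}=\omega\bigl[p(s_j+\omega,y')-p(s_j,y')\bigr].
\]
Put $\eta_{il}=0$ in the diffuse mode. Since $y'$ does not depend on $l$ and prices lie in $[0,d]$, monotonicity gives $\sum_l\eta_{il}\le6dh$.

Add the two payment bounds and use $U(s_{j+1},y^+)\ge A^-(s_{j+1},y^+)$. This gives
\begin{equation}\label{eq:link}
\Gamma_{il}\le(y^+-y')(\beta^+-\beta^-)-\bigl[U(s_j,y')-A^+(s_j,y')\bigr]+\eta_{il}.
\end{equation}
The bracket is nonnegative. Define
\[
\sigma_{il}=U(s_j,y^-)-A^+(s_j,y^-)\ge0,\qquad\Sigma=\E\sum_l\sigma_{il}.
\]
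These quantities do not depend on the mode, so $\Sigma$ is the same under $\nu$ and $\mu$. It measures the concessions that the menu makes along a chain.

\paragraph{Modes that are not exposed.}
Fix $l$. Since $j(i+1,l)=j(i,l)-1$, the points defining $\beta^+_i$ and $\beta^-_{i+1}$ have the same $s$, and the second has larger $y$. Thus $\beta_i^+\le\beta^-_{i+1}$, where we set $\beta^-_{I+1}=1$.

The weights $w_i=y^+-y'=2\Lambda\tau-\xi$ are positive. They are nondecreasing in $i$, because $\xi$ is a fixed nonpositive multiple of $y^-$. Summation by parts gives
\[
\sum_{i=1}^Iw_i(\beta_i^+-\beta_i^-)\le\sum_{i=1}^Iw_i(\beta_{i+1}^--\beta_i^-)\le w_I .
\]
Here $w_I=2\Lambda\tau$ in the diffuse mode, and $w_I\le2\Lambda\tau+dh$ otherwise. Sum \eqref{eq:link} over $l$ and average over $(i,\tau,Z)$, using $\E\tau=3/8$ and $S\ge1$. We obtain
\begin{equation}\label{eq:unexposed}
\E\Bigl[\sum_l\Gamma_{il}\Bigm|\text{mode}\Bigr]\le
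\begin{cases}
\frac34\Lambda S-\Sigma,&\text{diffuse},\\[2pt]
\frac34\Lambda S+7dSh,&\text{concentrated and not exposed}.
\end{cases}
\end{equation}

\paragraph{The exposed mode.}
Here the lower group sits at $(s_j,y')$. Define $A^-$ and $\beta^-$ at this point instead. The group pays exactly $A^-(s_{j+1},y')-U(s_j,y')$, so \eqref{eq:link} holds with $\eta_{il}=0$. By convexity,
\[
\xi\beta^-\ge U(s_j,y')-U(s_j,y^-)\ge A^+(s_j,y')-A^+(s_j,y^-)-\sigma_{il}=\xi\beta^+-\sigma_{il}.
\]
Since $0<y^+-y'\le\Lambda$ and $\xi\ge h/300$, it follows that
\begin{equation}\label{eq:exposed}
\E\Bigl[\sum_l\Gamma_{il}\Bigm|\text{exposed}\Bigr]\le\frac{300\Lambda\Sigma}h .
\end{equation}

\subsection{Two benchmark menus}

Put
\[
f_i(y)=\frac1I\sum_{i'=1}^i(y-c_{i'}),\qquad g_j(s)=jas-\frac{a^2j(j+1)}2 .
\]
The menu $M_0$ contains the null option, the grand bundle at price $0.35$, and an option $[i,j]$ for every
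\[
0\le i\le I,\qquad0\le j\le2N+I-2,\qquad i+j\equiv I\pmod2 .
\]
Option $[i,j]$ has the affine function
\[
\tfrac12+0.15(s-3)+f_i(y)+g_j(s).
\]
Thus its price is $0.15+ja\le0.18$, it has $x_2=\dots=x_d=i/I$, and $x_1\in[0.49,0.59]$. For $I=1$, the menu has $2N+1$ non-null options.

On the lines that carry mass, $|f_i|\le0.01$ and $y\le0.011$. At $s=-1$ every non-null option has negative value. At $s=1$ the bundle has value at least $0.3$, while the other options have value at most $0.24$. Having the highest price, the bundle stays optimal for all $s\ge1$. Hence \eqref{eq:base} and \eqref{eq:decomp} are equalities for $M_0$. For $s\in[-0.005,0.03]$, every option $[i,j]$ has positive value and the bundle has negative value.

Suppose that $|y-c_i|\le\Lambda$ and $|s-ja|\le a/2$. The sequences $f$ and $g$ are concave in their indices, with
\[
f_i-f_{i-1}=(y-c_i)/I,\qquad g_j-g_{j-1}=a(s-ja).
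\]
Within each parity, $f$ is therefore maximized at $i-1$ or $i$, and $g$ at $j-1$ or $j$. Exactly two of the four resulting pairs have the required parity. The one with second index $j$ exceeds the other by
\begin{equation}\label{eq:compare}
a(s-ja)\pm(y-c_i)/I,
\end{equation}
with the plus sign if $i+j\equiv I$. At either end of the range of $j$ a competing option may be absent, which does not affect the conclusions below.

Apply \eqref{eq:compare} at the indices $j-1$, $j$ and $j+1$ of a link, where $j=j(i,l)$, and recall that $\Lambda/I=a^2$.
\begin{itemize}
\item Option $[i,j-1]$ is optimal on the upper group, including at $(s_{j-1},y^+)$.
\item Options $[i,j-1]$ and $[i-1,j]$ are both optimal at $(s_j,y^-)$.
\item At $(s_j+\omega,y^-+\xi)$, with $0\le\omega\le a/4$, option $[i-1,j]$ leads by $a\omega-\xi/I$. The lower group therefore buys it in every mode that is not exposed.
\item Option $[i-1,j]$ is optimal at $(s_{j+1},y^+)$.
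\end{itemize}
Following these two affine functions from $(s_{j-1},y^+)$ through $(s_j,y^-)$ to $(s_{j+1},y^+)$ gives $\Gamma_{il}=2\Lambda\tau/I$ outside the exposed mode. Hence
\begin{equation}\label{eq:benchnu}
4r_\nu(M_0)=Y+\tfrac34\Lambda S .
\end{equation}

Obtain $M_1$ from $M_0$ by adding $jh/I\le3Sh$ to the coordinate $x_1$ of each option $[i,j]$. For small $c_0$, the options remain feasible and the strict comparisons with the bundle and the null option are unchanged. The modification shifts the argument of $g_j$ by $h/(Ia)\le a/8$. The comparison \eqref{eq:compare} therefore still applies to both groups, with $h/I$ added. Since $\xi\le h$, both groups now pay the prices found above in every mode, including the exposed one. The subtracted terms in $\sum_l\Gamma_{il}$ telescope, and $U$ rises by between $0$ and $3Sh$ everywhere. Thus
\begin{equation}\label{eq:benchmu}
4r_\mu(M_1)\ge Y+\tfrac34\Lambda S-3Sh .
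\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:witness}(c)]
Under $\nu$, the bounds \eqref{eq:decomp}, \eqref{eq:unexposed} and \eqref{eq:benchnu} give $4\ell_\nu(M)\ge(1-m)\Sigma-7dmSh$. Therefore
\[
\Sigma\le8\ell_\nu(M)+14dmSh .
\]
Under $\mu$, use \eqref{eq:decomp}, \eqref{eq:unexposed}, \eqref{eq:exposed} and \eqref{eq:benchmu}:
\begin{align*}
4\ell_\mu(M)&\ge2^{1-d}m\Bigl(\frac34\Lambda S-\frac{300\Lambda\Sigma}h\Bigr)-(7d+3)Sh\\
&\ge2^{1-d}m\Lambda S\Bigl(\frac34-4200dm-\frac{2400\,\ell_\nu(M)}{Sh}\Bigr)-(7d+3)Sh .
\end{align*}
We have $\Lambda S=10^{-4}/N$, while \eqref{eq:conditions} gives $m\le c_0$ and $Sh\le c_0m/N$. For small $c_0(d)$, the right side is at least
\[
2^{1-d}m\Lambda S\Bigl(\frac12-\frac{2400\,\ell_\nu(M)}{Sh}\Bigr),
\]
which is the claim. The only benchmarks used were $M_0$ and $M_1$, which proves the statement about $k$ options.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

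\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $b=R_0(\pi)$ and $R=R_D^E(\pi;\eps)$. Environments without shift are admissible, so $R\ge b$.

Suppose the laws of Lemma~\ref{lem:witness} lie in $\mathcal C$ and satisfy $\rho_D(\mu,\nu)\le\eps$. The history $\nu^{\otimes n}$ is then admissible with future $\nu$ at radius zero, and with future $\mu$ at radius $\eps$, in both experiments. The policy's output has the same distribution in these two environments. Averaging part (c) over it and letting $n\to\infty$ gives
\begin{equation}\label{eq:implication}
b\le c_0Nh/I\quad\Longrightarrow\quad R\ge c\,m/N .
\end{equation}
The same implication holds for the risks at each fixed $n$, and so does the rest of the proof.

Put $H=H_D(\eps)$ and $\delta=H^{1/(1+\alpha)}$. We claim that, for some $c'>0$ and every $\chi\in[1,\delta^{-(1-\alpha)/2}]$,
\begin{equation}\label{eq:family}
b\le c'\delta\chi\quad\Longrightarrow\quad R\ge c'\delta^\alpha/\chi .
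\end{equation}
Let $c_*\le c_0$ be a sufficiently small constant depending on $d$.

\emph{Kolmogorov heterogeneity.} Take $N=\lfloor\chi^{(1+\alpha)/(1-\alpha)}\rfloor$ if $\alpha<1$, and $N=1$ if $\alpha=1$. Set
\[
I=\lfloor N^{2\alpha/(1+\alpha)}\rfloor,\qquad m=c_*\delta^\alpha I,\qquad h=c_*^2\delta/4 .
\]
Then $1\le I\le\min\{N,\delta^{-\alpha}\}$ and $\chi/2\le N/I\le2\chi$. It follows that $m\le c_*$ and $mI/N^2\ge c_*\delta/4$, so \eqref{eq:conditions} holds. Part (a) gives $\rho_K(\mu,\nu)\le Cc_*\delta^{d-1+\alpha}\le\eps$. In part (b), $N^{2\alpha}I^{-1-\alpha}\le4$ and $mI^{-1}h^{-\alpha}\le4/c_*$. Both laws thus lie in $\mathcal H_{\alpha,L_0}$ for a constant $L_0(d)$. Now \eqref{eq:implication} gives \eqref{eq:family}.

\emph{Wasserstein heterogeneity.} Take
\[
N=I=1,\qquad m=c_*\delta^\alpha/\chi,\qquad h=c_*^2\delta\chi .
\]
The upper limit on $\chi$ gives $h\le c_*m$. Moreover, $2mh\le\eps$ and $mh^{-\alpha}\le1/c_*$. Again \eqref{eq:implication} gives \eqref{eq:family}.

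If $b\ge c'\sqrt H$, then $H/b\le b/c'^2$, and $R\ge b$ proves the theorem. Otherwise $\chi=\max\{1,b/(c'\delta)\}$ is in the permitted range. Then \eqref{eq:family} gives $R\ge c'\min\{\delta^\alpha,c'H/b\}$. Together with $R\ge b$, this completes the proof.
\end{proof}

\section{Proof of the Menu-Size Frontier}

\subsection{Discounting by rank}

We add a discount that grows with an option's rank. \citet{DHN} use a similar discount by price level. Put $h=t/k$. List the options of $M$ in order of price, $0=p_0\le p_1\le\cdots$, with the null option first. Let $M^\flat$ have the same allocations and the prices $(p_j-2jh)_+$. Then
\begin{equation}\label{eq:rank}
p_{M^\flat}(v')\ge p_M(v)-2t\qquad\text{whenever }\|v-v'\|_1\le h .
\end{equation}
This is immediate if $p_M(v)\le2t$. Otherwise, suppose $v$ chooses option $j$. The discount improves this option by at least $2h$ relative to every option of lower rank. Passing from $v$ to $v'$ changes each comparison by at most $h$. Hence $v'$ chooses rank at least $j$ and pays at least $p_j-2kh$.

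\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:size}]
For a menu $M$ with at most $k$ options, put $M'=((M^\flat)^t)^\flat$ and $q=q_{M^\flat,t}$. By \eqref{eq:sandwich} and two applications of \eqref{eq:rank},
\[
p_M(v)-2t\le q(v+z)\le p_{M'}(v)+(d+2)t\qquad(\|z\|_1\le h).
\]
For either $f=q$ or $f=q*\varphi_h$, and for any two laws $\mu$ and $\nu$, this gives
\begin{equation}\label{eq:ktransfer}
r_\mu(M')\ge r_\nu(M)-(d+4)t-\Bigl|\int f\,d(\mu-\nu)\Bigr| .
\end{equation}

Both functions are $1/t$-Lipschitz in $\ell_1$. The last term is therefore at most $\rho_W(\mu,\nu)/t$. If $\rho_K(\mu,\nu)\le\eps$, Lemma~\ref{lem:radii} with $\alpha=0$ bounds it by $C\eps^{1/(d-1)}/t$ for $f=q$. For $f=q*\varphi_h$, Lemma~\ref{lem:variation} and \eqref{eq:KH} bound it by
\[
C\eps h^{2-d}/t=C\eps k^{d-2}/t^{d-1}.
\]

The policy chooses a best $k$-option menu $M$ for $\widehat\nu_n$ and offers $M'$, which also has at most $k$ options. Apply \eqref{eq:ktransfer} between $\mu$ and $\widehat\nu_n$ in both directions, as in Lemma~\ref{lem:discount}. Split each integral at $\bar\nu_n$. The sampling parts have total expectation at most $2\gamma_n/t\to0$, and the remaining parts obey the bounds above. Regret is also at most $d$. This proves the upper bound, including the bound on nominal regret.
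\end{proof}

\subsection{Truncated chains}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:size}]
Keep the notation $b$ and $R\ge b$ of Appendix~\ref{app:lower}. Use Lemma~\ref{lem:witness} with $I=1$ and $2N+1\le k$. If $b=0$, take $N=1$, $m=c_0$ and $h$ sufficiently small. Then \eqref{eq:implication} gives $R\ge c$.

If $b>0$, set $h=b/(c_0N)$ and choose $m\le c_0$ so that the relevant bound in part (a) is at most $\eps$. If \eqref{eq:conditions} holds, then \eqref{eq:implication} applies. If it fails, then $R\ge b>c_0^2m/N$. In both cases $R\ge cm/N$.

For $D=W$, take $N=1$ and $m=c_*\min\{1,\eps/b\}$, with $c_*$ small. This gives $R\ge c\min\{1,\eps/b\}$.

For $D=K$, put $\delta=\eps^{1/(d-1)}$ and take
\[
N=\min\bigl\{\lfloor(k-1)/2\rfloor,\ \lceil b/\delta\rceil\bigr\},\qquad m=c_*\min\bigl\{1,\ \eps(N/b)^{d-1}\bigr\}.
\]
If $N=\lceil b/\delta\rceil$, then $m=c_*$ and $m/N\ge c\min\{1,\delta/b\}$. Otherwise $k/4\le N<b/\delta$, and $m/N\ge c\,\eps k^{d-2}/b^{d-1}$. Combining either bound with $R\ge b$ gives $R\ge c\,\Psi_K^{(k)}(\eps,b)$.
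\end{proof}

\end{document}
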